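# Efficient Algorithms Below the Square-Root Barrier for Linear Contextual Bandits with Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with $K$ arms, adversarial features in $\mathbb R^d$ and noise of scale $\sigma$, where each reward is replaced by an arbitrary value with probability $\eta<1/2$. Regret of order $\eta\sigma T$ is unavoidable, and the polynomial-time algorithm of Chen, Koehler, Moitra and Yau pays at least $\sqrt K$ times this. We determine how much of that factor is needed.

Our algorithm runs confidence-weighted online mirror descent (OMD) on tensor powers of the parameter. This pairs each outlier with the $p$-th power of the prediction error in its own round. For every odd $p\ge5$, the regret is $O(K^{1/p}\eta\sigma T)+d^{O(p)}\widetilde O(\sqrt{KT})$ and the time per round is $\mathrm{poly}(K,d^p)$. Thus every factor $K^{\epsilon}$ is attainable in polynomial time, and a constant factor in quasi-polynomial time.

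Conversely, a factor $K^{o(1)}$ at polynomial cost would solve a testing problem that we prove hard for statistical queries and low-degree polynomials. For constant $\eta$ and even $q\ge4$, our bounds meet at $\Theta(K^{1/q})$ for horizons between $d^{q/2}$ and $d^{(q+1)/2}$. With unlimited computation, the factor at these horizons is $\Theta(1)$.

## 1 Introduction

**Linear Contextual Bandits.** The learner repeatedly picks one of at most $K$ feature vectors in $\mathbb R^d$ and receives a noisy reward whose mean is linear in the features. An adversary chooses the features, so no covariance or tail condition on them is available.

**Huber Contamination.** In the model of Huber (1964), an adversary rewrites each observation with probability $\eta$. Chen et al. (2021) brought this model to contextual bandits. They sought a per-round regret governed by the noise level $\sigma$ and independent of the range $R$ of the mean rewards. In polynomial time they obtained
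$$O\big(\sqrt{K\log(1/\eta)}\;\eta\sigma T\big)+\mathrm{poly}\cdot o(T).$$
Algorithms built for a corruption budget $C$ (He et al., 2022; Kim et al., 2026; Tani and Futami, 2026) pay $dC$, which here is at least of order $d\eta RT$.

**Amplification.** Contamination can shift every mean by about $\eta\sigma$ without being detected. We call the ratio of the linear term in a regret bound to $\eta\sigma T$ its *amplification*. The factor $\sqrt K$ comes from the squared loss: a mean squared error of $b^2$ permits an error of $\sqrt K\,b$ on one arm out of $K$.

The same barrier appears when the means are misspecified by $\varepsilon$. Efficient algorithms then pay $\sqrt K\varepsilon T$ (Foster and Rakhlin, 2020) or $\sqrt d\,\varepsilon T$ (Foster et al., 2020). The $\sqrt{d/\log K}$ lower bound of Lattimore et al. (2020) covers only horizons $T\lesssim K$. For regression under covariate shift, Amortila et al. (2024) avoid amplification with an estimator that is not known to be efficient. We know of no efficient bandit algorithm, in either model, with amplification below $\sqrt{K\wedge d}$.

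**Table 1.** Bounds under Gaussian noise. Remainders omit $R$, $\sigma$ and logarithms.

| Result | Amplification | Remainder | Time per round |
|---|---|---|---|
| Chen et al. (2021) | $\sqrt{K\log(1/\eta)}$ | $\mathrm{poly}\cdot o(T)$ | polynomial |
| Theorem 2 (odd $p$) | $K^{1/p}$ | $\sqrt{Kd^{3p}T}$ | $\mathrm{poly}(K,d^p)$ |
| Theorem 3 (even $q$, constant $\eta$) | $K^{1/q}$ | $\sqrt{Kd^{q/2}T}$ | $\mathrm{poly}(K,d^q)$ |
| Proposition 1 | $1$ | $\sqrt{KdT}$ | exponential in $d$ |
| Conditional lower bound (Theorem 4) | $(\eta K)^{1/m}$ for $T\ll d^{(m+1)/2}$ | | polynomial |

**Interaction Protocol.** In round $t\in[T]$, an adaptive adversary offers a set $\mathcal X_t\subset\mathbb R^d$ of at most $K$ arms, where $K\ge2$. The learner picks $x_t\in\mathcal X_t$. The clean reward is $\langle x_t,\theta_\star\rangle+\zeta_t$ with fresh noise $\zeta_t\sim\mathcal N(0,\sigma^2)$. With probability $\eta$, decided by an independent coin, the adversary may replace it by any value. The learner sees only the result $y_t$. Its regret is
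$$\mathrm{Reg}(T)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta_\star\rangle .$$

**Contributions.** We address the following question.

> *How small can the amplification be for an algorithm whose running time and lower-order regret are polynomial?*

1. **An Algorithm Below the Barrier.** `HCW-Lift-OMD` has amplification $O(K^{1/p})$ and a $\sqrt T$ remainder, for every $\eta<1/2$ (Theorem 2). The guarantee also covers misspecification.
2. **Tail Control by Same-Round Pairing.** Kim et al. (2026) observed that OMD multiplies each corruption by the estimation error of the same round, and that Hessian-based confidence weights make the resulting inequality self-bounding. We arrange for that error to be the $p$-th power of the prediction error. This controls the tail of the prediction errors (Theorem 1).
3. **Lower Bounds.** We reduce a hard testing problem to beating amplification $(\eta K)^{1/m}$ at horizons below $d^{(m+1)/2}$ (Theorem 4). For constant $\eta$ and even $m\ge4$, a second algorithm matches this (Theorem 3). The obstruction is purely computational (Proposition 1).

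**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $\|z\|_H^2=z^\top Hz$. Symmetric tensors carry the Euclidean inner product, so $\langle x^{\otimes j},\theta^{\otimes j}\rangle=\langle x,\theta\rangle^j$. The symbols $\mathbb P_t$ and $\mathbb E_t$ condition on all earlier rounds and on $\mathcal X_t,x_t$.

## 2 Assumptions

**Assumption 1.** For known $0<R\le S$, we have $\|\theta_\star\|_2\le S$, and every offered arm satisfies $\|x\|_2\le1$ and $|\langle x,\theta_\star\rangle|\le R$.

The upper bounds use only two properties of the total noise $\xi_t=y_t-\langle x_t,\theta_\star\rangle$. Let $\psi$ be the Huber score, which clips its argument to $[-2\tau,2\tau]$.

**Assumption 2.** For known $\tau>0$, $\rho\in(0,1]$ and $b\in[0,2\tau]$, almost surely
$$\mathbb P_t(|\xi_t|>\tau)\le\tfrac{1-\rho}2,\qquad|\mathbb E_t\psi(\xi_t)|\le b .$$

This covers three models.

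- *Contaminated Gaussian noise.* Take $\rho=\frac12-\eta$, $\tau=\sigma\sqrt{2\log(4/\rho)}$ and $b=2\eta\tau$. Indeed $\mathbb P(|\zeta_t|>\tau)\le\rho/2$ and $\mathbb E\psi(\zeta_t)=0$.
- *Contaminated centered $\sigma$-sub-Gaussian noise.* Take the same $\rho$, with $\tau=\sigma\sqrt{2\log(4/(\rho\eta))}$ and $b=3\eta\tau$. Integrating the tail gives $|\mathbb E\psi(\zeta_t)|\le\eta\tau$.
- *Misspecification at most $\varepsilon$, plus centered noise bounded by $\sigma$.* Take $\rho=1$, $\tau=\sigma+\varepsilon$ and $b=\varepsilon$.

Throughout, $B=12b$.

## 3 Our Algorithm: HCW-Lift-OMD

### 3.1 Overview of the Algorithm

**Lifted Parameter.** Fix an odd $p\ge5$. We work in the direct sum of the symmetric tensors of orders $1,\dots,p$, which has dimension $N=\binom{d+p}p-1\le(d+1)^p$. Define
$$\omega_\star=\big((\theta_\star/S)^{\otimes j}\big)_{j=1}^p,\qquad z(x,y)=\Big(\tbinom pjS^j(-y)^{p-j}x^{\otimes j}\Big)_{j=1}^p .$$
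Then $\omega_\star$ lies in the ball $\mathcal W$ of radius $\sqrt p$. By the binomial theorem, $\langle z(x,y),\omega_\star\rangle=(\langle x,\theta_\star\rangle-y)^p+y^p$.

**Prediction by a Root.** For $\omega\in\mathcal W$, let $f_\omega(x)$ be the smallest real $y$ with $\langle z(x,y),\omega\rangle=y^p$. It exists because $p$ is odd and the left side has degree below $p$ in $y$. Subtracting the two identities gives
$$\big\langle z(x,f_\omega(x)),\,\omega_\star-\omega\big\rangle=\big(\langle x,\theta_\star\rangle-f_\omega(x)\big)^p.\tag{1}$$

**Arm Selection.** We use a variant of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with a tolerance $U>0$. Given a predictor $f$, clip it to $[-R,R]$ to get $\bar f$. Let $\hat x$ maximize $\bar f$ on $\mathcal X_t$, and let $\Delta(x)=\bar f(\hat x)-\bar f(x)$. Set
$$\pi(x)=\frac1K\Big(1\wedge\frac U{\Delta(x)}\Big)\quad\text{for }x\ne\hat x,\tag{2}$$
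and give the remaining mass, which is at least $1/K$, to $\hat x$.

**Hessian-Based Confidence Weight (HCW).** Given the current Hessian $H_t$ and the lifted feature $z_t$, define
$$u_t=\big(\beta\|z_t\|_{H_t^{-1}}\big)^{1/p},\qquad\bar u_t=V\vee(u_t\wedge2R),\qquad w_t=1\wedge\frac{V^{p-1}\bar u_t}{\beta\|z_t\|_{H_t^{-1}}},\tag{3}$$
with $w_t=1$ if $z_t=0$. This has the form of the weight of Kim et al. (2026), with the clipped confidence width $\bar u_t$ in place of their dispersion.

**Algorithm 1: `HCW-Lift-OMD`.** Start with $\omega_1=0$ and $H_1=U^{2p}I$. In round $t$:

1. Receive $\mathcal X_t$ and draw $x_t$ from (2) with $f=f_{\omega_t}$.
2. Set $\hat y_t=f_{\omega_t}(x_t)$ and $z_t=z(x_t,\hat y_t)$, and compute (3).
3. Observe $y_t$ and set $g_t=w_t(1+\bar u_t/\tau)\,\psi(y_t-\hat y_t)$.
4. Set $H_{t+1}=H_t+w_t^2z_tz_t^\top$ and
$$\omega_{t+1}=\arg\min_{\omega\in\mathcal W}\Big\{-g_t\langle z_t,\omega\rangle+\tfrac1{2h}\|\omega-\omega_t\|_{H_{t+1}}^2\Big\}.$$

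The algorithm stores $O(N^2)$ numbers and takes $\mathrm{poly}(K,N)$ operations per round. The root and the projection onto a ball reduce to one-dimensional searches, which we treat as exact.

### 3.2 Confidence Sequence and Tail Bound

Let $e_t=\langle x_t,\theta_\star\rangle-\hat y_t$. We measure errors by a loss that ignores those below the tolerance:
$$\ell_U(e)=(|e|\wedge2R)^2\,\mathbf 1\{|e|>U\}.$$

**Theorem 1.** Let $\delta\in(0,1)$ and $B\vee(R/\sqrt T)\le U\le2R$. Set
$$D=2pN\log\frac{4p^2ST}R+\log\frac1\delta,\quad V=D^{1/(p-2)}U,\quad\bar R=\tau+(V\vee2R),\quad h=\frac{6V^{p-1}}\rho,$$
$$\beta^2=8h(1+V/\tau)\,bB^pT+9h^2\bar R^2D .$$
Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $\|\omega_t-\omega_\star\|_{H_t}\le\beta$ for all $t\le T+1$, and
$$\sum_{t=1}^T\ell_U(e_t)\le\frac{384}\rho\Big(\frac BU\Big)^pU^2T+\frac{972}{\rho^2}(\tau+2R)^2D^3.\tag{4}$$
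This holds for any rule used to choose $x_t$.

By (4), the long-run fraction of rounds with error above $U$ is $O((B/U)^p)$. A squared-loss guarantee gives only $(B/U)^2$.

### 3.3 Proof Sketch of Theorem 1

**Step (i): Pairing.** By (1), the OMD inequality multiplies the score of round $t$ by $e_t^p$.

**Step (ii): Drift.** When $|e_t|\ge B$, the expected score has the sign of $e_t$ whatever the adversary does. Contamination can therefore hurt only when $|e_t|<B$, where it is multiplied by at most $B^p$.

**Step (iii): Self-bounding.** The Hessian update costs $w_t^2e_t^{2p}$, which has higher degree than the gain from Step (ii). While the earlier estimation errors are at most $\beta$, we have $|e_t|\le u_t$, and the weight (3) brings the cost below the gain. The next estimation error is then also at most $\beta$. Appendix A has the full proof.

### 3.4 Technical Novelties

**What is borrowed.** Confidence weights originate with He et al. (2022). Their combination with OMD, through same-round pairing and self-bounding, is due to Kim et al. (2026). The update is an online Newton step (Hazan et al., 2007), which Wang et al. (2025) and Tani and Futami (2026) also run on Huber scores. Predicting at a zero of a test function comes from defensive forecasting (Vovk et al., 2005). Trading higher moments against running time is familiar in robust statistics (Hopkins and Li, 2018; Kothari et al., 2018).

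**What is new.** Identity (1) lets one convex update control a high power of the error, with no moment assumption on the features. The feature $z_t$ depends on the current estimate, and (1) holds only at that estimate. This is why same-round pairing is essential: a batch estimator would pair $z_t$ with a later estimate, for which (1) fails.

## 4 Regret Upper Bounds

**Theorem 2.** Run Algorithm 1 with $U=12K^{1/p}b+(\tau+2R)\sqrt{KD^3/T}$, playing arbitrarily if $U>2R$. Under Assumptions 1 and 2, with probability at least $1-3\delta$,
$$\mathrm{Reg}(T)\le\frac C{\rho^2}\Big(K^{1/p}\,bT+(R+\tau)\sqrt{KD^3T}\Big),$$
where $C$ is an absolute constant.

For Gaussian noise and $\eta\le0.49$, the linear term is $O(K^{1/p}\eta\sigma T)$. Since $C$ does not depend on $p$, an odd $p\ge5\vee\log K$ gives the optimal linear term $O(\eta\sigma T)$. The price is a factor $(d+1)^{O(\log K)}$ in the time and the remainder. Under misspecification, the linear term is $O(K^{1/p}\varepsilon T)$.

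When $\eta$ is constant, $b$ and $\tau$ are of the same order. A variant then needs a shorter horizon.

**Theorem 3.** Let $q\ge4$ be even. Under Assumptions 1 and 2, Algorithm 2 of Appendix C takes $\mathrm{poly}(K,d^q)$ operations per round and satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le C_{q,\rho}\Big(K^{1/q}\tau T+R\sqrt{Kd^{q/2}T\log(2ST/R)}\Big).$$

With unlimited computation there is no trade-off.

**Proposition 1.** Under Assumptions 1 and 2, an exponential-time algorithm satisfies, with probability at least $1-3\delta$,
$$\mathrm{Reg}(T)\le C\Big(bT+\rho^{-1}(R+\tau)\sqrt{KT\big(d\log(3ST/R)+\log(1/\delta)\big)}\Big).$$

**Proof Sketch.** Rule (2) has regret of order $UT+(K/U)\sum_t\ell_U(e_t)$. For $U\ge K^{1/p}B$, the factor $(B/U)^p$ in (4) cancels $K$, which gives Theorem 2. The other two results bound the same sum for different predictors. See Appendices B–D.

## 5 Regret Lower Bounds

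This section concerns contaminated Gaussian noise. The first bound is the standard two-point argument.

**Proposition 2.** If $R\ge\eta\sigma$, every algorithm has $\mathbb E\,\mathrm{Reg}(T)\ge\eta\sigma T$ on some two-armed instance.

For the second, recall that a *statistical query* of tolerance $t$ returns the mean of a $[-1,1]$-valued function of one sample, up to an adversarial error $t$.

**Theorem 4.** For each integer $m\ge1$ there is $c_m>0$ with the following property. Fix $\sigma>0$, $\eta\in(0,1/2)$, $K\ge1/(c_m\eta)$ and $0<a<(m+1)/2$. Let $d\to\infty$ with
$$T=\lceil d^a\rceil,\qquad n=KT,\qquad R=\sigma K,\qquad S=\sigma\sqrt d.$$
There are a distribution $P_0$, distributions $P_v$ indexed by unit vectors $v\in\mathbb R^d$, and an integer $k=d^{\Omega(1)}$ such that the following hold.

- **(a) Reduction.** Suppose an algorithm has expected regret at most $c_m(\eta K)^{1/m}\eta\sigma T$ on all instances with these parameters. Then one run of it gives a test on $n$ samples that accepts with probability at least $1/3$ under every $P_v$, and $o(1)$ under $P_0$.
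- **(b) Statistical queries.** For uniform $v$, any algorithm making $2^k$ queries of tolerance $n^{-1/2}$ distinguishes $P_v$ from $P_0$ with advantage $o(1)$.
- **(c) Low degree.** For uniform $v$, every polynomial $F$ of degree at most $k$ in the $n$ samples satisfies $|\mathbb E_v\mathbb E_{P_v}F-\mathbb E_{P_0}F|\le o(1)\sqrt{\mathrm{Var}_{P_0}F}$.

**Tightness.** Theorem 4 is unconditional. Reading it as a lower bound for all efficient algorithms requires the usual hypothesis that no polynomial-time test succeeds where (b) and (c) hold for this problem. Under that hypothesis, fix $\eta$ and $\sigma$.

First, no polynomial-time algorithm has regret $K^{o(1)}\eta\sigma T+\mathrm{poly}(d,K,S)\,T^{1-c}$ with $c>0$. To see this, choose an integer $a$ for which the remainder is $o(T)$, take $m=2a$, and then take $K$ large. So the family of factors $K^\epsilon$ in Theorem 2 cannot be improved.

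Second, let $q\ge4$ be even and $q/2<a<(q+1)/2$. The remainders in Theorem 3 and Proposition 1 are then $o(T)$. The best amplification is therefore $\Theta(K^{1/q})$ in polynomial time and $\Theta(1)$ without a time limit.

**Proof Sketch of Theorem 4.** One arm in $K$ lies far out along a hidden direction and has a large reward. The adversary gives the same large reward to some ordinary arms. It chooses them so that, given the reward, the features match $m$ Gaussian moments.

This is the hidden-direction method of Diakonikolas et al. (2017), applied to label noise by Diakonikolas and Kane (2022). Diakonikolas et al. (2026) prove a related computational barrier for parameter estimation with contaminated responses. Appendix E has the full proof.

## 6 Conclusion

The square-root amplification in contaminated contextual bandits can be lowered to any power of $K$ in polynomial time, and to a constant in quasi-polynomial time. Subject to the hypothesis in Section 5, some power of $K$ must remain at polynomial cost.

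Two gaps are left. For even $q$ and $(q+1)/2<a<(q+2)/2$, we locate the exponent of $K$ only between $1/(q+1)$ and $1/q$. For small $\eta$, we know the required horizon only up to a constant factor in the exponent of $d$. Our algorithms also need $\tau$, $\rho$ and $b$ as inputs, and we have not optimized constants.

## A Proof of Theorem 1: Confidence Sequence and Tail Bound

The proof uses Lemmas 1–3, stated in A.1. Write
$$X_t=\|\omega_t-\omega_\star\|_{H_t},\qquad\kappa_t=1+\bar u_t/\tau,\qquad\kappa_0=1+V/\tau,\qquad\phi_t=w_te_t^p,$$
$$Y_t=\kappa_t\phi_t\,\psi(e_t+\xi_t),\qquad\Gamma_t=\kappa_t|\phi_t|\,(|e_t|\wedge\tau),\qquad\nu_t=w_t^2\|z_t\|^2_{H_{t+1}^{-1}} .$$
All of these except $Y_t$ are determined before $y_t$ is seen.

**Two facts about the weights.** If $u_t\le V$, then $w_t=1$ and $\bar u_t=V$. If $u_t>V$, then $\bar u_t\le u_t$ and $w_t=V^{p-1}\bar u_t/u_t^p<1$. In both cases $w_t\bar u_t\le V$, so
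$$\kappa_tw_t\le\kappa_0.\tag{5}$$

Now suppose $|e_t|\le u_t$. In the first case, $|\phi_t|\le V^{p-1}|e_t|$ and $|e_t|\le\bar u_t$. In the second, $|\phi_t|\le V^{p-1}\bar u_t|e_t|/u_t$. Either way $|\phi_t|\le V^{p-1}(|e_t|\wedge\bar u_t)$. Since $|e_t|\wedge\bar u_t\le\kappa_t(|e_t|\wedge\tau)$, we get
$$|e_t|\le u_t\quad\Longrightarrow\quad\phi_t^2\le V^{p-1}\Gamma_t.\tag{6}$$

**Step (i): Pairing.** We have $\kappa_t|\psi|\le2(\tau+\bar u_t)\le2\bar R$. Lemma 2 and identity (1) give
$$X_{t+1}^2\le X_t^2+\phi_t^2-2hY_t+4h^2\bar R^2\nu_t.\tag{7}$$

**Step (ii): Drift.** As $p$ is odd, $\phi_t$ has the sign of $e_t$. If $|e_t|\ge B$, Lemma 1 gives $\mathbb E_tY_t\ge\frac\rho4\Gamma_t$. If $|e_t|<B$, then $\mathbb E_tY_t\ge-b\kappa_t|\phi_t|$ and $\frac\rho4\Gamma_t\le3b\kappa_t|\phi_t|$, while $\kappa_t|\phi_t|\le\kappa_0B^p$ by (5). So in all cases
$$\mathbb E_tY_t\ge\tfrac\rho4\Gamma_t-4\kappa_0bB^p.\tag{8}$$

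Also $|Y_t|\le2\bar R|\phi_t|$. By Hoeffding's lemma, for every $\mu>0$ the process
$$\exp\Big(\sum_{s\le t}\big[\mu(\mathbb E_sY_s-Y_s)-2\mu^2\bar R^2\phi_s^2\big]\Big)$$
is a supermartingale. Take $\mu=1/(4h\bar R^2)$. By Ville's inequality, with probability at least $1-\delta$, for all $t$,
$$2h\sum_{s\le t}(\mathbb E_sY_s-Y_s)\le\sum_{s\le t}\phi_s^2+8h^2\bar R^2\log\tfrac1\delta.\tag{9}$$
We work on this event.

**Step (iii): Self-bounding.** Since $D\ge p$ and $U\le V\le\bar R$, we have $X_1^2\le pU^{2p}\le h^2\bar R^2D$. Sum (7), and apply (8), (9), Lemma 3 and $h\rho/2=3V^{p-1}$. For every $t\le T$,
$$X_{t+1}^2+3V^{p-1}\sum_{s\le t}\Gamma_s\le\beta^2+2\sum_{s\le t}\phi_s^2 .$$
Suppose $\max_{s\le t}X_s\le\beta$, which is true for $t=1$. By (1) and Cauchy–Schwarz, $|e_s|^p\le\beta\|z_s\|_{H_s^{-1}}=u_s^p$ for all $s\le t$. So (6) applies, and
$$X_{t+1}^2+V^{p-1}\sum_{s\le t}\Gamma_s\le\beta^2.\tag{10}$$
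By induction, (10) and $|e_t|\le u_t$ hold for all $t\le T$. This proves the confidence bound.

**Rounds with $w_t=1$.** Here $\Gamma_t\ge\kappa_0(U\wedge\tau)U^{p-2}\ell_U(e_t)$. Moreover $b\le2(U\wedge\tau)$ and $\kappa_0(U\wedge\tau)\ge U$. Applying these to the two terms of $\beta^2$ in (10),
$$\sum_{w_t=1}\ell_U(e_t)\le\frac{\beta^2}{V^{p-1}\kappa_0(U\wedge\tau)U^{p-2}}\le\frac{96}\rho\frac{B^pT}{U^{p-2}}+\frac{324}{\rho^2}\Big(\frac VU\Big)^{p-1}\bar R^2D .$$

**Rounds with $w_t<1$.** Here $w_t\|z_t\|_{H_t^{-1}}=V^{p-1}\bar u_t/\beta\le1$. Lemma 2 then gives $\nu_t\ge V^{2p-2}\bar u_t^2/(2\beta^2)$. Also $\ell_U(e_t)\le\bar u_t^2$. By Lemma 3, together with $\kappa_0b\le3V$ and $V^{p-2}=DU^{p-2}$,
$$\sum_{w_t<1}\ell_U(e_t)\le\frac{2D\beta^2}{V^{2p-2}}\le\frac{288}\rho\frac{B^pT}{U^{p-2}}+\frac{648}{\rho^2}\bar R^2D^2 .$$

Finally, $U\le2R$ gives $\bar R\le D^{1/(p-2)}(\tau+2R)$. The largest power of $D$ above is then $2+3/(p-2)\le3$. Adding the two bounds proves (4). ∎

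### A.1 Supporting Lemmas

**Lemma 1.** Let $e$ be determined before $y_t$, and let $\mu(e)=\mathrm{sign}(e)\,\mathbb E_t\psi(e+\xi_t)$. Then $\mu(e)\ge-b$. If $|e|\ge B$, then $\mu(e)\ge\frac\rho4(|e|\wedge\tau)$.

*Proof.* The case $e=0$ is trivial, and by symmetry we may take $e>0$. The difference $\psi(e+\xi_t)-\psi(\xi_t)$ is nonnegative, and it is at least $e\wedge\tau$ when $|\xi_t|\le\tau$. Hence $\mu(e)\ge\frac12(e\wedge\tau)-b$.

If $B\le e\le3\tau$, then $e\wedge\tau\ge e/3\ge4b$, so $\mu(e)\ge\frac14(e\wedge\tau)$. If $e>3\tau$, the score equals $2\tau$ whenever $|\xi_t|\le\tau$, so $\mu(e)\ge2\rho\tau$. ∎

**Lemma 2.** Let $H\succ0$, $\alpha\ge0$ and $H'=H+\alpha zz^\top$. Let $\omega'$ minimize $-g\langle z,\cdot\rangle+\frac1{2h}\|\cdot-\omega\|^2_{H'}$ over a closed convex set containing $\omega_\star$. With $\epsilon=\langle z,\omega_\star-\omega\rangle$,
$$\|\omega'-\omega_\star\|^2_{H'}\le\|\omega-\omega_\star\|_H^2+\alpha\epsilon^2-2hg\epsilon+h^2g^2\|z\|^2_{H'^{-1}} .$$
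Moreover, with $r=\alpha\|z\|^2_{H^{-1}}$, we have $\alpha\|z\|^2_{H'^{-1}}=\frac r{1+r}\le\log\frac{\det H'}{\det H}$.

*Proof.* The point $\omega'$ is the projection of $\omega+hgH'^{-1}z$ in the $H'$-norm. Projection does not increase the distance to $\omega_\star$, and expanding the square gives the first claim. The second follows from the Sherman–Morrison formula and $\det H'=(1+r)\det H$. ∎

**Lemma 3.** $\sum_{t\le T}\nu_t\le D-\log(1/\delta)$.

*Proof.* By the triangle inequality, $\|z(x,y)\|_2\le(S+|y|)^p-|y|^p$. So $y=\hat y_t$ satisfies $|y|^p\le\sqrt p\,[(S+|y|)^p-|y|^p]$. If $|y|>2p^2S$, the bracket is at most $(e^{1/(2p)}-1)|y|^p\le|y|^p/p$, a contradiction. Hence $\|z_t\|_2\le(3p^2S)^p$. By Lemma 2 and $U\ge R/\sqrt T$,
$$\sum_t\nu_t\le\log\frac{\det H_{T+1}}{\det H_1}\le N\log\Big(1+T\Big(\frac{3p^2S}U\Big)^{2p}\Big)\le2pN\log\frac{4p^2ST}R.\qquad∎$$

## B Proof of Theorem 2: Regret Upper Bound

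**Lemma 4.** Suppose each $x_t$ is drawn from (2) for a predictor fixed before the draw, and let $e_t$ be that predictor's error at $x_t$. Then
$$\mathbb E\,\mathrm{Reg}(T)\le3UT+\frac{2K}U\,\mathbb E\sum_t\ell_U(e_t),$$
and with probability at least $1-2\delta$,
$$\mathrm{Reg}(T)\le3UT+\frac{4K}U\Big(\sum_t\ell_U(e_t)+4R^2\log\frac1\delta\Big)+R\sqrt{2T\log\frac1\delta}.$$

*Proof.* Fix a round with optimal arm $x_\star$, and let $\bar e(x)=\langle x,\theta_\star\rangle-\bar f(x)$. Then $|\bar e|\le2R$. The conditional expected regret is
$$\sum_x\pi(x)\Delta(x)-\sum_x\pi(x)\bar e(x)+\big[\bar e(x_\star)-\Delta(x_\star)\big].$$
The first sum is at most $U$. For the second, use $|\bar e|\le U+\ell_U(\bar e)/U$.

The bracket is at most $U$ unless $\bar e(x_\star)>U\vee\Delta(x_\star)$. In that case $\pi(x_\star)\ge U/(K\bar e(x_\star))$, so the bracket is at most $\bar e(x_\star)\le\frac KU\pi(x_\star)\ell_U(\bar e(x_\star))$.

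Clipping does not increase the error. So the conditional expected regret is at most $3U+\frac{2K}U\mathbb E_\pi\ell_U(e_t)$, which proves the first claim.

For the second claim, Azuma's inequality bounds the deviation of the regret by $R\sqrt{2T\log(1/\delta)}$, with probability $1-\delta$. Next, any $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Apply this to $Z=\ell_U(e_t)/(4R^2)$ in each round and use Markov's inequality. With probability $1-\delta$,
$$\sum_t\mathbb E_\pi\ell_U(e_t)\le2\sum_t\ell_U(e_t)+8R^2\log(1/\delta).\qquad∎$$

*Proof of Theorem 2.* If $U>2R$, then $\mathrm{Reg}(T)\le2RT\le UT$. Otherwise Theorem 1 applies. The choice of $U$ ensures $K(B/U)^p\le1$ and $K(\tau+2R)^2D^3\le U^2T$. Substituting (4) into Lemma 4 gives
$$\mathrm{Reg}(T)\le\big(3+1536/\rho+3888/\rho^2+4+1\big)UT.\qquad∎$$

## C Proof of Theorem 3: Shorter Horizons at Constant Contamination

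Errors above the noise scale can be recognized from single residuals. The next algorithm uses this to learn their size, and needs tensors of order only $k=q/2$.

Set $U=K^{1/q}\tau+R\sqrt{Kd^k\log(2ST/R)/T}$, $\gamma=\rho/8$ and $M=4R^2U^{q-2}$.

**Algorithm 2.** Start with $\theta_1=0$ and $H_1=(M/S^2)I_d$. Let $G_1=M(2S^2)^{-k}I$ act on the symmetric $k$-tensors over $\mathbb R^{d+1}$. In round $t$:

1. Draw $x_t$ from (2) with $f(x)=\langle x,\theta_t\rangle$. Let $\hat y_t=f(x_t)$ and $z_t=(x_t,-\hat y_t/S)^{\otimes k}$.
2. Set $u_t=(M\|z_t\|^2_{G_t^{-1}}/\gamma)^{1/q}$ and $w_t=1\wedge(U/u_t)^{q-2}\wedge(M/u_t^q)$, with $w_t=1$ if $u_t=0$.
3. Observe $r_t=y_t-\hat y_t$. Set $s_t=1$ if $|r_t|>u_t+\tau$, and $s_t=-1$ otherwise.
4. Set $G_{t+1}=G_t-s_tw_tz_tz_t^\top$ and $H_{t+1}=H_t+w_tu_t^{q-2}x_tx_t^\top$.
5. Obtain $\theta_{t+1}$ by the update of Lemma 2 over the ball of radius $S$. Use feature $x_t$, step $h=1/\gamma$ and $g=w_tu_t^{q-1}\mathrm{sign}(r_t)$.

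Since $w_t\|z_t\|^2_{G_t^{-1}}=\gamma w_tu_t^q/M\le\gamma$, every $G_t$ is positive definite.

**Potential.** Let $e_t=\langle x_t,\theta_\star-\theta_t\rangle$ and $\omega=(\theta_\star,S)^{\otimes k}$, so that $\langle z_t,\omega\rangle^2=e_t^q$. Define
$$\Phi_t=\|\omega\|^2_{G_t}+\gamma\|\theta_t-\theta_\star\|^2_{H_t}-\frac M\gamma\log\frac{\det G_t\det H_t}{\det G_1\det H_1}.$$
We drop the index $t$ within a round. Because $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the terms in $G$ increase by at most $-sw(e^q-u^q)+\gamma wu^q$. By Lemma 2 and $wu^q\le M$, the terms in $H$ increase by at most $\gamma wu^{q-2}e^2-2wu^{q-1}e\,\mathrm{sign}(r)$. Since $u^{q-2}e^2\le e^q+u^q$,
$$\Phi_{t+1}-\Phi_t\le-w\big[s(e^q-u^q)+2u^{q-1}e\,\mathrm{sign}(r)\big]+\tfrac\rho4w(e^q+u^q).\tag{11}$$

**Drift.** If $|e|>\tau$, then $r$ has the sign of $e$ whenever $|\xi_t|\le\tau$. Hence, for every $e$,
$$\mathbb E_t[e\,\mathrm{sign}(r)]\ge\rho|e|-2\tau.$$
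Similarly, $\mathbb E_ts\le-\rho$ if $|e|\le u$, and $\mathbb E_ts\ge\rho$ if $|e|>u+2\tau$. Hence, for every $e$,
$$\mathbb E_t[s(e^q-u^q)]\ge\rho|e^q-u^q|-2\big[(u+2\tau)^q-u^q\big].$$

We have $|e^q-u^q|+2u^{q-1}|e|\ge e^q+u^q$. The error terms $4\tau u^{q-1}+2[(u+2\tau)^q-u^q]$ are homogeneous of degree $q$ in $(u,\tau)$ and have degree below $q$ in $u$. By Young's inequality they are at most $\frac\rho2u^q+C_{q,\rho}\tau^q$. With $w\le1$, (11) gives
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\tfrac\rho4w(e^q+u^q)+C_{q,\rho}\tau^q.$$

**Conclusion.** We have $\Phi_1\le2M$. Also $G_{T+1}\preceq G_1+2^kTI$ and $H_{T+1}\preceq H_1+U^{q-2}TI$. As $U\ge R/\sqrt T$, these give $\Phi_{T+1}\ge-C_{q,\rho}Md^k\log(2ST/R)$.

For each of the three possible values of $w$, we have $w(e^q+u^q)\ge U^{q-2}\ell_U(e)$. Therefore
$$\mathbb E\sum_t\ell_U(e_t)\le C_{q,\rho}\big[(\tau/U)^qU^2T+R^2d^k\log(2ST/R)\big]\le2C_{q,\rho}U^2T/K .$$
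Lemma 4 finishes the proof. ∎

## D Proof of Proposition 1: Unlimited Computation

The predictor ignores small disagreements between candidate models, as in Amortila et al. (2024).

Let $\mathcal C$ be an $\epsilon$-net of the ball of radius $S$, with $\epsilon=R/T$ and $|\mathcal C|\le(3ST/R)^d$. For $\theta\in\mathcal C$, let $f_\theta(x)$ be $\langle x,\theta\rangle$ clipped to $[-R,R]$. Define
$$\chi(v)=\mathrm{sign}(v)\,(|v|-B-\epsilon)_+,\qquad\gamma=\frac\rho{64(\tau+2R)}.$$

Start from the uniform distribution $W_1$ on $\mathcal C$. In round $t$, the prediction at $x$ is a solution $y\in[-R,R]$ of $\sum_\theta W_t(\theta)\chi(f_\theta(x)-y)=0$. One exists by the intermediate value theorem. Draw $x_t$ from (2), let $\hat y_t$ be the prediction there, and update
$$W_{t+1}(\theta)=W_t(\theta)\big[1+\gamma\,\chi(f_\theta(x_t)-\hat y_t)\,\psi(y_t-\hat y_t)/\tau\big].$$
The bracket lies in $[1/2,3/2]$. By the choice of $\hat y_t$, $W_{t+1}$ is again a probability distribution.

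Let $\theta^\circ\in\mathcal C$ be within $\epsilon$ of $\theta_\star$. Write $\chi_t=\chi(f_{\theta^\circ}(x_t)-\hat y_t)$, and let $1+J_t$ be the bracket for $\theta^\circ$. If $\chi_t\ne0$, then $e_t$ has the same sign and $B\vee|\chi_t|\le|e_t|\le2R$. Lemma 1 gives
$$\mathbb E_tJ_t\ge\frac{\gamma\rho\chi_t^2}{4(\tau+2R)}=16\gamma^2\chi_t^2.$$
Since $(1+J)^{-1}\le1-J+2J^2$ and $J_t^2\le4\gamma^2\chi_t^2$, we get $\mathbb E_t(1+J_t)^{-1}\le e^{-8\gamma^2\chi_t^2}$.

So $\exp(8\gamma^2\sum_{s<t}\chi_s^2)/W_t(\theta^\circ)$ is a supermartingale starting at $|\mathcal C|$. As $W_t\le1$, with probability at least $1-\delta$,
$$\sum_t\chi_t^2\le\frac{\log(|\mathcal C|/\delta)}{8\gamma^2}.$$
Take $U=2(B+2\epsilon)+\gamma^{-1}\sqrt{K\log(|\mathcal C|/\delta)/T}$. Then $|e_t|>U$ implies $|\chi_t|\ge|e_t|/2$, so $\ell_U(e_t)\le4\chi_t^2$. Lemma 4 gives $\mathrm{Reg}(T)=O(UT)$. ∎

## E Proofs of the Lower Bounds

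The adversary can produce any reward law that dominates $(1-\eta)$ times the clean law.

**Lemma 5.** For $\eta'\in(0,1)$ there is a law $Q_{\eta'}$ that dominates $(1-\eta')\mathcal N(\mu,\sigma^2)$ for all $|\mu|\le\eta'\sigma$.

*Proof.* The pointwise supremum of these Gaussian densities has integral $1+2\eta'/\sqrt{2\pi}\le1/(1-\eta')$. Normalize it. ∎

*Proof of Proposition 2.* Offer the arms $\pm x$ for a unit vector $x$, and let $\theta_\star=\pm\eta\sigma x$ with a uniform sign. The adversary makes every reward have law $Q_\eta$. The learner's choices are then independent of the sign, so it loses $2\eta\sigma$ in half of the rounds on average. ∎

### E.1 Proof of Theorem 4

**Construction.** The map sending a polynomial of degree at most $m$ to its moments of orders $0,\dots,m$ on $[-1,1]$ is a linear bijection. So there is $C_m\ge1$ such that any moments $\mu_0,\dots,\mu_m$ are realized by a polynomial bounded by $C_m\max_j|\mu_j|$ on $[-1,1]$.

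Let $\varphi$ be the standard Gaussian density. Truncate it to $[-J,J]$, and add on $[-1,1]$ the polynomial that restores the lost moments. For a large enough $J=J(m)\ge1$, this polynomial is bounded by $1/10$. The result $A_0$ is a bounded probability density on $[-J,J]$. It is at least $1/10$ on $[-1,1]$ and matches the first $m$ Gaussian moments.

Let $L=\frac12\big(\eta K/(40C_m)\big)^{1/m}$. For $c_m$ small enough, $L\ge2J$. Let $F_L$ be the polynomial on $[-1,1]$ with the same moments as $\mathbf 1_{[L,L+1]}$, so that $|F_L|\le C_m(2L)^m=\eta K/40$. Set
$$A_1=A_0+\frac4{\eta K}\big(\mathbf 1_{[L,L+1]}-F_L\mathbf 1_{[-1,1]}\big).$$
Then $0\le A_1\le2A_0$ on $[-J,J]$. So $A_1$ is also a bounded density matching the first $m$ Gaussian moments.

A sample is a pair $(g,\iota)\in\mathbb R^d\times\{0,1\}$ with $\iota\sim\mathrm{Bernoulli}(\eta/4)$.

- Under $P_0$, the vector $g$ is standard Gaussian and independent of $\iota$.
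- Under $P_v$, the coordinate $s=\langle v,g\rangle$ has density $A_\iota$. The orthogonal part of $g$ is an independent standard Gaussian.

Call a sample a *spike* if $s\ge L$. Under $P_v$, a spike has probability $1/K$ and always has $\iota=1$.

**Proof of (a).** Let $c=\eta\sigma/(2J)$. In each round, take $K$ fresh samples and offer the arms $g/(2\sqrt d)$. Reject at once if any arm has norm above $1$. If the chosen arm has label $\iota$, return the reward $cL\iota+Y$ with a fresh $Y\sim Q_{\eta/2}$. Accept if the chosen arm has label $1$ in at least $T/4$ rounds.

Under $P_0$, the chosen labels are independent $\mathrm{Bernoulli}(\eta/4)$ variables. By Hoeffding's inequality, the test accepts with probability at most $e^{-T/32}$.

Under $P_v$, let $\theta_\star=2c\sqrt d\,v$. Then $\|\theta_\star\|_2\le S$, and an arm has mean $cs$ with $|cs|\le c(L+1)\le R$. We check the reward law given the arms.

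- If $|s|\le J$, then $|cs|\le\eta\sigma/2$, and $\mathbb P(\iota=1\mid g)\le\eta/2$ because $A_1\le2A_0$. So the law dominates $(1-\eta/2)^2\mathcal N(cs,\sigma^2)$.
- For a spike, $|cs-cL|\le\eta\sigma/2$. So the law dominates $(1-\eta/2)\mathcal N(cs,\sigma^2)$.

Both factors are at least $1-\eta$. Conditioning every arm to have norm at most $1$ therefore gives a valid contaminated instance. It is within total variation distance $ne^{-\Omega(d)}=o(1)$ of the simulation.

A spike is offered with probability at least $1-1/e$ in each round. Missing it costs at least $c(L-J)\ge cL/2$. For $c_m$ small enough, the assumed regret is at most $cLT/16$. So, for large $d$, the expected fraction of rounds in which a spike is chosen is at least $1-1/e-1/8-o(1)\ge1/2$. A fraction with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$.

**A moment bound.** The rest follows the method of Brennan et al. (2021). The likelihood ratio of one sample is $\Lambda_v(g,\iota)=(A_\iota/\varphi)(\langle v,g\rangle)$. Inner products below are taken under $P_0$ and its powers.

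The quantity $\Xi=\|\Lambda_v-1\|^2$ is finite and does not depend on $d$ or $v$. The Hermite expansion of $A_\iota/\varphi-1$ has no terms of degree at most $m$. Normalized Hermite polynomials satisfy $\mathbb E[h_i(\langle v,g\rangle)h_j(\langle v',g\rangle)]=\mathbf 1\{i=j\}\langle v,v'\rangle^j$. Hence
$$|\langle\Lambda_v-1,\Lambda_{v'}-1\rangle|\le\Xi\,|\langle v,v'\rangle|^{m+1}.$$

For independent uniform $v,v'$ and integers $r\ge2$, we have $\mathbb E|\langle v,v'\rangle|^r\le(r/d)^{r/2}$. Put $\epsilon=(m+1)/2-a$ and $k=\lfloor d^{\epsilon/(m+1)}\rfloor$. For $1\le j\le2k$,
$$\big\|\mathbb E_v(\Lambda_v-1)^{\otimes j}\big\|^2=\mathbb E_{v,v'}\langle\Lambda_v-1,\Lambda_{v'}-1\rangle^j\le(\alpha_d/n)^j,\tag{12}$$
where $\alpha_d=n\,\Xi\,\big(2(m+1)k/d\big)^{(m+1)/2}=O(d^{-\epsilon/2})$.

**Proof of (b).** For a query $f$ with $|f|\le1$, Cauchy–Schwarz and (12) give
$$\mathbb E_v\langle f,\Lambda_v-1\rangle^{2k}=\big\langle f^{\otimes2k},\mathbb E_v(\Lambda_v-1)^{\otimes2k}\big\rangle\le(\alpha_d/n)^k.$$
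By Markov's inequality, the means of $f$ under $P_v$ and $P_0$ differ by more than $n^{-1/2}$ for at most a fraction $\alpha_d^k$ of the directions $v$.

Let the oracle always return the mean under $P_0$. The queries then do not depend on $v$. All $2^k$ answers are also valid under $P_v$, except with probability $(2\alpha_d)^k=o(1)$.

**Proof of (c).** The likelihood ratio of $n$ samples is
$$\mathbb E_v\Lambda_v^{\otimes n}=\sum_{I\subseteq[n]}\mathbb E_v\prod_{i\in I}\big(\Lambda_v(g_i,\iota_i)-1\big).$$
The terms are mutually orthogonal. Those with $|I|>k$ are orthogonal to every polynomial of degree at most $k$. By (12), the terms with $1\le|I|\le k$ have total squared norm at most
$$\sum_{j=1}^k\binom nj(\alpha_d/n)^j\le e^{\alpha_d}-1=o(1).$$
Cauchy–Schwarz against $F-\mathbb E_{P_0}F$ proves (c). ∎
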